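# Robust Distributed Learning: Recovering the Attack-Free Model up to the Breakdown Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Byzantine-robust learning bound the training loss. When the loss has many minimizers, adversarial machines may still influence which one is returned, for instance to plant a backdoor. We ask whether the server can recover the very model that gradient descent would find without them. Under $(G,B)$-gradient dissimilarity, we show that robust gradient descent cannot, for any homogeneous aggregation rule and any choice of step sizes, momentum or weight decay. We then give an algorithm that projects an arbitrary model onto the unknown span of the honest data. It works for every Byzantine fraction below $1/(2+B^2)$, and this threshold is optimal. For fixed $B$ and a fixed margin from the threshold, accuracy $\varepsilon$ takes $O(\log(1/\varepsilon))$ rounds, with logarithmically many vectors per machine and round. For least squares with $G=0$, this recovers the attack-free model to arbitrary precision. For $G>0$, it removes every backdoor orthogonal to the honest data while preserving the known error bounds.

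## 1 Introduction

In distributed learning, a server trains a model on data held by several workers. Some workers may be *Byzantine*, meaning that they can send arbitrary messages. Allouah et al. [1] identified the limits of this problem under $(G,B)$-gradient dissimilarity, a heterogeneity model that covers least-squares regression. No algorithm tolerates a Byzantine fraction of $1/(2+B^2)$. For sufficiently small fractions, robust distributed gradient descent (D-GD) reaches an excess loss proportional to $G^2$.

Their upper bound allows many minimizers, although they assume uniqueness for ease of exposition. Without uniqueness, the loss does not determine the model. If a vector $v$ is orthogonal to all honest inputs, adding $v$ to a linear model changes no training prediction. It does change the prediction on every input to which the trigger $v$ has been added. Manoj and Blum [13] studied this source of backdoors, and backdoor attacks on robust aggregation succeed in experiments [3, 5].

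We therefore ask *which* minimizer a robust algorithm returns, and whether the Byzantine workers can be denied any say in that choice.

### 1.1 Robust distributed learning with many minimizers

There are $n$ workers, of which $f$ are Byzantine, with $1\le f<n/2$. The unknown set $\mathcal H$ of honest workers has size $h=n-f$. Honest worker $i$ has a differentiable loss $\mathcal L_i:\mathbb R^d\to\mathbb R$, and the objective is $\mathcal L_{\mathcal H}=\frac1h\sum_{i\in\mathcal H}\mathcal L_i$.

**Assumption 1** ($(G,B)$-gradient dissimilarity). For all $\theta\in\mathbb R^d$,
$$\frac1h\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(\theta)\|^2\le G^2+(1+B^2)\|\nabla\mathcal L_{\mathcal H}(\theta)\|^2 .$$

Let $V_i$ be the span of all gradients of $\mathcal L_i$, and let $V=\sum_{i\in\mathcal H}V_i$ be the *honest span*. Write $\Pi$ for the orthogonal projector onto $V$, and $\Pi^\perp=I-\Pi$. The honest losses depend on $\theta$ only through $\Pi\theta$, so we call the directions in $V^\perp$ *flat*.

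**Assumption 2.** The loss $\mathcal L_{\mathcal H}$ is $L$-smooth, and its restriction to $V$ is $\mu$-strongly convex.

Every least-squares problem satisfies Assumption 2, with $V_i$ the span of worker $i$'s inputs. Let $\theta_*$ be the unique minimizer in $V$. It is the minimum-norm minimizer, and it is the limit of gradient descent on $\mathcal L_{\mathcal H}$ started at $0$. We call it the *attack-free model*.

### 1.2 Our contributions

**Failure of robust aggregation.** For every homogeneous robust aggregation rule, we construct a least-squares problem with $G=0$ on which robust D-GD drives the loss to zero but stays at relative distance $\Omega\big(\frac fn(B+B^2)\big)$ from $\theta_*$.

**Exact recovery up to the breakdown point.** Suppose that the margin
$$\eta=\frac{n-(2+B^2)f}{n-f}\tag{1}$$
is positive. We show that the server can compute $\Pi x$ for any $x$, to relative accuracy $\varepsilon$, in
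$$O\Big(\frac{1+B^2}{\eta^4}\log\frac1{\eta\varepsilon}\Big)\tag{2}$$
rounds. It needs no trusted data and does not know $\dim V$. There is no error floor, whatever the value of $G$. When $\eta\le0$, the task is impossible.

**Proof techniques.** The server spreads $x$ over the columns of a matrix, and lets each worker modify only a few fixed random combinations of the columns. With enough columns, some combination is out of reach of all Byzantine workers, and it preserves the flat part of $x$. With few enough columns, the honest workers can erase everything that lies in $V$. A sharp bound on a smallest singular value shows that these two requirements are compatible whenever $\eta>0$.

### 1.3 Paper outline

Section 2 gives the definitions. Section 3 treats aggregation-based methods, Section 4 the fundamental limit, and Section 5 the algorithm. The longer proofs are in Appendices A to C.

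## 2 Formal definitions

The set $\mathcal H$ is fixed before the server draws any randomness. The Byzantine workers know all data and all random draws, and may collude. Arithmetic is exact.

**Definition 1** ($(f,\kappa)$-robustness [2]). A rule $F:(\mathbb R^d)^n\to\mathbb R^d$ is $(f,\kappa)$-robust if, for all inputs and all $S\subseteq[n]$ of size $h$,
$$\|F(x_1,\dots,x_n)-\bar x_S\|^2\le\frac\kappa h\sum_{i\in S}\|x_i-\bar x_S\|^2,\qquad \bar x_S=\frac1h\sum_{i\in S}x_i .$$

A rule is *homogeneous* if $F(tx_1,\dots,tx_n)=tF(x_1,\dots,x_n)$ for all real $t$. With suitable tie-breaking, this holds for the trimmed mean, the coordinate-wise and geometric medians, Krum, and their compositions with nearest neighbor mixing [2].

**Definition 2** ($F$-based method). Let $R_t$ be the output of $F$ on the gradients reported at $\theta_t$. A method is $F$-based if $\theta_0=0$ and $\theta_{t+1}\in\operatorname{span}\{R_0,\dots,R_t\}$ for all $t$.

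Robust D-GD is the case $\theta_{t+1}=\theta_t-R_t/L$. The definition also allows momentum, acceleration, averaging and weight decay at the server.

Our algorithm uses *queries*: the server sends a vector $y$ to worker $i$, and an honest worker returns $P_iy$. Unless stated otherwise, $P_i$ is the orthogonal projector onto $V_i$. For least squares, this is one local solve. We need only the following property.

**Definition 3** (Coverage). Symmetric matrices $(P_i)_{i\in\mathcal H}$ have coverage $\lambda\in(0,h]$ if $0\preceq P_i\preceq\Pi$ for every $i$, and $\sum_{i\in\mathcal H}P_i\succeq\lambda\Pi$.

## 3 Brittleness of robust aggregation along flat directions

If $F$ is $(f,\kappa)$-robust and $\kappa B^2<1$, then by [1, Theorem 2], under Assumptions 1 and 2, robust D-GD satisfies
$$\mathcal L_{\mathcal H}(\theta_T)-\mathcal L_{\mathcal H}(\theta_*)\le\mathcal E_T:=\frac{\kappa G^2}{2\mu(1-\kappa B^2)}+e^{-\frac\mu L(1-\kappa B^2)T}\big(\mathcal L_{\mathcal H}(0)-\mathcal L_{\mathcal H}(\theta_*)\big).\tag{3}$$
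For $G=0$, the attack thus leaves no trace in the limiting loss. It does leave one in the model.

**Theorem 1.** *Let $B>0$, $f/n<1/(2+B^2)$ and $d>n$. Let $F$ be homogeneous and $(f,\kappa)$-robust with $\kappa B^2<1$. There are a least-squares problem satisfying Assumptions 1 and 2, with $G=0$, $L\le2\mu$ and $\theta_*\neq0$, and an attack, such that every iterate of every $F$-based method satisfies*
$$\|\theta_t-\theta_*\|\ge c\,\frac fn\,(B+B^2)\,\|\theta_*\|,$$
*where $c>0$ is an absolute constant. The attack only poisons the Byzantine workers' own data.*

*Sketch of proof.* We give each of several groups of workers a private direction. Whatever $F$ outputs, declaring a suitable group Byzantine puts that output at a positive angle from the honest span. We then choose Hessians so that the reported gradients are merely rescaled along the output line. By homogeneity, the method never leaves this line. The full proof is in Appendix A. ∎

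For $B\ge1$ and $f/n$ a constant fraction of the breakdown point, the displacement is a constant fraction of $\|\theta_*\|$.

**Comparison with prior work.** Karimireddy et al. [12] showed that overparameterization can remove the error floor in the training objective. The analyses in [1, 12, 15] control the loss or its gradient, and the accelerated methods of [9] assume strong convexity on all of $\mathbb R^d$. None of these guarantees constrains $\Pi^\perp\theta_t$.

## 4 Fundamental limits on recovering the honest span

Gradient dissimilarity forces every direction of $V$ to be shared among many honest workers. The constant $G$ plays no role in this.

**Proposition 1.** *Under Assumptions 1 and 2, the projectors onto the spaces $V_i$ have coverage $\lambda=h/(1+B^2)$.*

*Proof.* Let $v\in V$ be a unit vector and let $t>0$. By strong convexity on $V$, some $\theta$ satisfies $\nabla\mathcal L_{\mathcal H}(\theta)=tv$. Since $\nabla\mathcal L_i(\theta)\in V_i$, the Cauchy–Schwarz inequality gives
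$$t^2h^2=\Big(\sum_{i\in\mathcal H}\langle\nabla\mathcal L_i(\theta),P_iv\rangle\Big)^2\le h\big(G^2+(1+B^2)t^2\big)\sum_{i\in\mathcal H}\langle v,P_iv\rangle .$$
Divide by $t^2$ and let $t\to\infty$. ∎

For this $\lambda$, the margin (1) equals $1-f/\lambda$. Hence $f/n<1/(2+B^2)$ says exactly that $\lambda>f$. This condition is necessary for recovery, even when minimizing the loss is trivial.

**Proposition 2.** *Let $f/n\ge1/(2+B^2)$ and $d\ge2$. For every algorithm, there are a least-squares problem with $(0,B)$-gradient dissimilarity and $\|\theta_*\|=1$, and an attack, such that the output satisfies $\|\hat\theta-\theta_*\|\ge1/\sqrt2$ with probability at least $1/2$. This holds even if the server is given a model with zero honest loss.*

*Proof.* We adapt the two-scenario argument of [1]. Give the first $f$ workers the loss $\frac12(\langle e_1,\theta\rangle-1)^2$, the last $f$ workers the loss $\frac12(\langle e_2,\theta\rangle-1)^2$, and the others the zero loss. All workers follow the protocol, and either the last or the first group is Byzantine.

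Assumption 1 holds with $G=0$ in both scenarios, because $h/f\le1+B^2$. The model $e_1+e_2$ has zero loss in both. The scenarios are indistinguishable, and their attack-free models $e_1$ and $e_2$ are at distance $\sqrt2$. ∎

## 5 Exact recovery under $(G,B)$-gradient dissimilarity

### 5.1 Robust projection onto the honest span

Assume coverage $\lambda>f$, with $\lambda$ known to the server, and set $\eta=1-f/\lambda$. Fix an accuracy $\varepsilon$ and a failure probability $\beta$, both in $(0,1/2]$. For a sufficiently large absolute constant $C$, define
$$\ell=\log\frac{nd}{\eta\beta},\qquad q=\Big\lceil\frac{C\ell}{\eta^3\lambda}\Big\rceil,\qquad s=\lambda q,\qquad m=\Big\lceil\Big(1-\frac\eta2\Big)s\Big\rceil,$$
$$p=\min\Big\{1,\frac{C\ell}{\eta^2\lambda}\Big\},\qquad\Gamma=\frac3{\sqrt\eta}.$$
The number of columns will be $m$, which lies strictly between $fq$ and $\lambda q$.

**Initial draw.** Each worker owns $q$ *slots*, and we write $P_a=P_i$ when honest worker $i$ owns slot $a$. Each slot receives an independent *code vector* $c_a\sim\mathcal N(0,I_m)$. For each $j\in[m]$, the server also draws a *committee* $S_j$, which contains each worker independently with probability $p$.

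**Filter step.** Given a vector $y$, a committee $S$ and parameters $(f',N)$, the server queries each member at $y$. Let $\nu$ be the $(f'+1)$-th largest norm among the replies, or $0$ if $|S|\le f'$. Replies longer than $\nu$ are rescaled to norm $\nu$. Denoting the resulting vectors by $\tilde u_i$, the server sets
$$y\leftarrow y-\frac1N\sum_{i\in S}\tilde u_i .$$
This applies the norm-capping idea of Gupta and Vaidya [10] to projections.

**Coded step.** Given $E\in\mathbb R^{d\times m}$, the server queries the owner of each slot $a$ at $Ec_a$. It replaces the reply $u_a$ by $0$ unless $\|u_a\|^2\le\langle u_a,Ec_a\rangle$. It then sets
$$E\leftarrow E-\frac1{9nq}\sum_a u_ac_a^\top .$$

> **Algorithm 1: Robust projection of $x\ne0$**
>
> Make the initial draw and set $Y=xe_1^\top\in\mathbb R^{d\times m}$.
>
> Repeat the following phase $\lceil\log_2(16\Gamma/\varepsilon^3)\rceil$ times.
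>
> 1. In parallel for all $j$, apply $\lceil8n/(\eta\lambda)\rceil$ filter steps to a copy of column $j$ of $Y$. Use committee $S_j$, $f'=\lfloor(1-3\eta/4)p\lambda\rfloor$ and $N=2pn$. Call the resulting matrix $Z$.
> 2. Starting from $E_0=Y-Z$, make $J=\lceil Cn/(\eta^4\lambda)\rceil$ coded steps, obtaining $E_1,\dots,E_J$.
> 3. Set $Y\leftarrow Z+\frac1J\sum_{t=0}^{J-1}E_t$.
>
> With $\rho=\varepsilon\|x\|/(2\Gamma)$, let $z$ minimize $\|x-Yz\|^2+\rho^2\|z\|^2$.
>
> Return $\hat x=x-Yz$.

For $x=0$, the algorithm returns $0$.

**Theorem 2.** *Assume coverage $\lambda>f$. With probability at least $1-\beta$ over the initial draw, the following holds for every $x\in\mathbb R^d$ and every Byzantine strategy.*

1. *The output of Algorithm 1 satisfies $\|\hat x-\Pi x\|\le\varepsilon\|x\|$.*
2. *The algorithm uses $O\big(\frac n{\lambda\eta^4}\log\frac1{\eta\varepsilon}\big)$ rounds.*
3. *Each worker answers $O\big(\eta^{-3}\log\frac{nd}{\eta\beta}\big)$ queries per round.*

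The server's work consists of matrix products, sorting and one ridge regression.

*Sketch of proof.* Each phase adds to $Y$ a matrix $\sum_av_ac_a^\top$, where $v_a\in V$ for honest slots. There are only $fq<m$ Byzantine slots, so some $z_*$ with first coordinate $1$ is orthogonal to all their code vectors. Hence $\Pi^\perp Yz_*=\Pi^\perp x$ at all times.

Since $m<\lambda q$, the honest slots together see all of $\Pi Y$. Coded steps alone could be slowed by Byzantine workers who move mass from $V^\perp$ into $V$. The filter sets most of that mass aside in $Z$, and as a result each phase halves $\|\Pi Y\|_F$.

At the end, the columns of $Y$ are almost flat, and a bounded combination of them is almost $\Pi^\perp x$. Regressing $x$ on these columns removes its flat part, although the server does not know $z_*$. The full proof is in Appendix B. ∎

**Comparison with prior work.** Robust subspace recovery also seeks the span of inliers among adversarial outliers, and coverage resembles the permeance conditions used there; see Maunu and Lerman [14]. Those algorithms work on the pooled data. Here, sending a basis of $V_i$ would take $\dim V_i$ vectors, which can be of order $d$.

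Byzantine vector consensus keeps the output in the convex hull of arbitrary honest inputs, but requires $n>(d+1)f$ [17]. Coded defenses [6, 7] remove Byzantine influence exactly, but they replicate or encode the data across workers. Algorithm 1 encodes only the queries, and relies on the redundancy that Proposition 1 shows is already present.

### 5.2 Recovering the attack-free model

**Corollary 1.** *Let Assumptions 1 and 2 hold with $f/n<1/(2+B^2)$, and let $\eta$ be given by (1). Each of the following holds with probability at least $1-\beta$, using the number of rounds in (2) and the number of queries per round in Theorem 2.*

1. *For least squares with $G=0$, the server can compute $\hat\theta$ with $\|\hat\theta-\theta_*\|\le\varepsilon\|\theta_*\|$.*
2. *For any $G$, let $\theta_T$ be an iterate of robust D-GD with $\kappa B^2<1$. Algorithm 1 turns $\theta_T$ into a model $\hat\theta$ with*
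$$\|\Pi^\perp\hat\theta\|\le\varepsilon\|\theta_T\|\qquad\text{and}\qquad\|\hat\theta-\theta_*\|\le\sqrt{2\mathcal E_T/\mu}+\varepsilon\|\theta_T\| .$$

In the second case, a unit trigger orthogonal to the honest data changes a linear prediction by at most $\varepsilon\|\theta_T\|$. Up to the same additive term, the distance to $\theta_*$ obeys the bound that (3) gives when there are no flat directions.

**Tightness of the result.** By Proposition 2, the condition on $f/n$ in part 1 cannot be weakened. The breakdown point for recovering the attack-free model in least squares with $G=0$ is therefore exactly $1/(2+B^2)$. The same example, with $x=e_1+e_2$, shows that Theorem 2 fails at $\lambda=f$.

**Gradient-only workers.** For least squares, exact local projections are unnecessary. If the honest losses are $L_{\max}$-smooth, then $O\big(\frac{L_{\max}}{\eta\mu}\log\frac2\eta\big)$ local gradient evaluations per query suffice. Appendix C proves this.

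## 6 Conclusion and future work

Robust aggregation can minimize the loss exactly while letting Byzantine workers shift the minimizer. This influence can be removed at a geometric rate, under the same condition on $f/n$ that is necessary for learning at all.

We have not optimized the constants or the powers of $\eta$, and we prove no lower bound on the number of rounds. Our results also concern solution sets that are affine subspaces. Nearly flat directions, and general convex solution sets such as those of maximum-margin classification, remain open.

## Organization of the Appendix

Appendix A proves Theorem 1, and Appendix B proves Theorem 2. Appendix C proves Corollary 1 and the claim about gradient-only workers.

## A Proof of Theorem 1

**The reported vectors.** Set $b=B/20$, $\sigma=\min\{B,1\}/20$ and $N=f+\lceil h/(1+b^2)\rceil\le n$. Call the first $N$ workers *active*, and split them into $k=\lceil N/f\rceil$ groups of size at most $f$. Since $f(1+b^2)\le h$,
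$$2\le k=1+\Big\lceil\frac h{f(1+b^2)}\Big\rceil\le\frac{3h}{f(1+b^2)} .\tag{4}$$
Take orthonormal vectors $e_0,\dots,e_k$. Let $x_i=e_0+\sigma e_j$ for $i$ in group $j$, and $x_i=0$ for inactive $i$. Put $R=F(x_1,\dots,x_n)$.

Choose $j\in[k]$ maximizing $|\langle R,e_j\rangle|$, and declare Byzantine a set of $f$ active workers that contains group $j$. Let $V=\operatorname{span}\{x_i:i\in\mathcal H\}$. This will be the honest span.

The fraction of honest workers that are active is $\pi=(N-f)/h\ge1/(1+b^2)$. Let $\tilde x$ be the mean of their vectors, so that $\langle\tilde x,e_0\rangle=1$ and $\|\tilde x-e_0\|\le\sigma$. The honest vectors have mean $\pi\tilde x$, and their variance is at most
$$\pi(1+\sigma^2)-\pi^2\le\pi^2\big((1+b^2)(1+\sigma^2)-1\big)\le3b^2\pi^2 .$$
Put $u=R/\pi$ and $r=\Pi u$. Robustness gives $\|r-\tilde x\|\le\|u-\tilde x\|\le\sqrt{3\kappa}\,b<0.1$. Consequently,
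$$\|r\|\ge0.9,\qquad\langle u,e_0\rangle\ge0.9,\qquad\|u\|\le1.2 .$$
For every active $i$, we also have $\|x_i-\tilde x\|\le2\sigma$, $\|x_i-r\|\le0.2$ and $\langle x_i,u\rangle>0$.

**The honest losses.** For $w\in V$, define the symmetric matrix
$$\Delta(w)=\frac{wr^\top+rw^\top}{\|r\|^2}-\frac{\langle w,r\rangle\,rr^\top}{\|r\|^4}.$$
It is linear in $w$ and vanishes on $V^\perp$. It satisfies $\Delta(w)r=w$ and $\|\Delta(w)\|_F\le\sqrt2\|w\|/\|r\|$.

For active honest $i$, set
$$H_i=\Pi+\Delta(x_i-r),\qquad\mathcal L_i(\theta)=\tfrac12(\theta-r)^\top H_i(\theta-r).$$
Inactive workers get the zero loss. On $V$, the eigenvalues of $H_i$ lie in $[2/3,4/3]$. This is therefore a least-squares problem with honest span $V$, with $L\le2\mu$ and with $\theta_*=r$.

Let $\tilde H$ be the mean of the matrices $H_i$, so that $\nabla^2\mathcal L_{\mathcal H}=\pi\tilde H$. From $H_i-\tilde H=\Delta(x_i-\tilde x)$ we get $\|(H_i-\tilde H)y\|\le5\sigma\|\tilde Hy\|$ for all $y$. Summing over active honest workers,
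$$\frac1h\sum_i\|H_iy\|^2\le\pi(1+25\sigma^2)\|\tilde Hy\|^2\le(1+b^2)(1+25\sigma^2)\|\pi\tilde Hy\|^2\le(1+B^2)\|\pi\tilde Hy\|^2 .$$
Hence Assumption 1 holds with $G=0$.

**The attack.** Byzantine worker $i$ follows the protocol with the least-squares loss $\langle x_i,\theta-u\rangle^2/(2\langle x_i,u\rangle)$. For active honest $i$, we have $H_iu=H_ir=x_i$. So at any point $\tau u$, every worker $i$ reports $(\tau-1)x_i$, and $F$ returns $(\tau-1)\pi u$. By induction, all iterates lie on the line $\mathbb Ru$.

**Final step: the distance to this line.** Both $e_j$ and $w=\sum_{l=1}^ke_l-\sigma e_0$ are orthogonal to $V$, and $\|w\|\le k$. Therefore
$$0.9\,\sigma\le\sigma\langle u,e_0\rangle=\sum_{l=1}^k\langle u,e_l\rangle-\langle u,w\rangle\le k|\langle u,e_j\rangle|+|\langle u,w\rangle|\le2k\|u-r\| .$$
The distance from $r$ to $\mathbb Ru$ is $\|r\|\,\|u-r\|/\|u\|$. By (4),
$$\frac{\|\theta_t-\theta_*\|}{\|\theta_*\|}\ge\frac{3\sigma}{8k}\ge\frac{\sigma(1+b^2)f}{8h}.$$
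Since $\sigma(1+b^2)\ge(B+B^2)/16000$, the theorem follows. ∎

## B Proof of Theorem 2

### B.1 Proof outline

Lemma 1 collects the properties of the initial draw, and Lemma 2 analyzes the filter. Given these, the argument is deterministic. We use throughout that, for large $C$,
$$fq=(1-\eta)s,\qquad\eta^3s\ge C\ell,\qquad(1-\eta/2)s\le m\le(1-\eta/4)s .\tag{5}$$

**Lemma 1.** *With probability at least $1-\beta$, all of the following hold.*

*(a) For every $Y\in\mathbb R^{d\times m}$,*
$$\sum_{a\text{ honest}}\langle Yc_a,P_aYc_a\rangle\ge\frac{\eta^2s}{512}\|\Pi Y\|_F^2 .$$

*(b) The sum over all slots satisfies $\sum_ac_ac_a^\top\preceq9nq\,I$.*

*(c) Some $z_*\in\mathbb R^m$ is orthogonal to all Byzantine code vectors and satisfies $\langle z_*,e_1\rangle=1$ and $\|z_*\|\le\Gamma$.*

*(d) Every committee $S_j$ has at most $2pn$ members, of which at most $(1-3\eta/4)p\lambda$ are Byzantine, and satisfies $\sum_{i\in S_j\cap\mathcal H}P_i\succeq(1-\eta/4)p\lambda\,\Pi$. Every worker belongs to at most $2pm$ committees.*

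**Lemma 2.** *Let $S$ have at most $N$ members, of which at most $f'$ are Byzantine. Suppose that $\sum_{i\in S\cap\mathcal H}P_i\succeq\lambda'\Pi$, where $f'<\lambda'\le N$. Then successive filter steps satisfy*
$$\|\Pi y_t\|\le\Big(1-\frac{\lambda'-f'}N\Big)^t\|\Pi y_0\|,\qquad\|\Pi^\perp(y_t-y_0)\|\le\frac{f'}{\lambda'-f'}\|\Pi y_0\| .$$

### B.2 Proof of Theorem 2

Assume the event of Lemma 1. By scaling, take $\|x\|=1$.

**Invariant.** Let $\bar E=\frac1J\sum_{t<J}E_t$. A phase replaces $Y$ by $Y^+=Z+\bar E=Y+(\bar E-E_0)$. The increment has the form $\sum_av_ac_a^\top$. For honest slots, $\Pi^\perp v_a=0$. For Byzantine slots, $\langle c_a,z_*\rangle=0$. Since initially $Yz_*=x$, after every phase
$$\Pi^\perp Yz_*=\Pi^\perp x .\tag{6}$$

**Contraction.** Apply Lemma 2 to each column with $\lambda'=(1-\eta/4)p\lambda$, so that $\lambda'-f'\ge\eta p\lambda/2$. Each filter step contracts by a factor of at most $1-\eta\lambda/(4n)$. Hence
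$$\|\Pi Z\|_F\le\tfrac14\|\Pi Y\|_F,\qquad\|\Pi^\perp(Z-Y)\|_F\le\tfrac2\eta\|\Pi Y\|_F .$$
It follows that $\|E_0\|_F\le\frac4\eta\|\Pi Y\|_F$.

Consider a coded step, and put $\gamma=1/(9nq)$. Honest replies pass the server's test because $P_a^2\preceq P_a$. After the test, every slot satisfies $\langle u_a,E_tc_a\rangle\ge\|u_a\|^2\ge0$. Using (b), then the test, then (a),
$$\begin{aligned}\|E_{t+1}\|_F^2&\le\|E_t\|_F^2-2\gamma\sum_a\langle u_a,E_tc_a\rangle+\gamma\sum_a\|u_a\|^2\\&\le\|E_t\|_F^2-\gamma\sum_{a\text{ honest}}\langle P_aE_tc_a,E_tc_a\rangle\\&\le\|E_t\|_F^2-\frac{\eta^2\lambda}{4608\,n}\|\Pi E_t\|_F^2 .\end{aligned}$$
Summing over $t$ and using convexity gives, for large $C$,
$$\|\Pi\bar E\|_F^2\le\frac{4608\,n}{\eta^2\lambda J}\cdot\frac{16}{\eta^2}\|\Pi Y\|_F^2\le\frac1{16}\|\Pi Y\|_F^2 .$$
Thus $\|\Pi Y^+\|_F\le\frac12\|\Pi Y\|_F$. After the last phase, $\|\Pi Y\|_F\le\delta:=\varepsilon^3/(16\Gamma)$.

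**Decoding.** Comparing the ridge objective at $z$ and at $0$ gives $\|z\|\le1/\rho$. By (6), $x-Yz_*=\Pi x-\Pi Yz_*$. Comparing the objective at $z$ and at $z_*$ therefore gives
$$\|\hat x\|^2\le(\|\Pi x\|+\delta\Gamma)^2+\rho^2\Gamma^2 .$$
Consequently,
$$\begin{aligned}\|\hat x-\Pi x\|^2&=\|\hat x\|^2-\|\Pi x\|^2+2\langle\Pi Yz,\Pi x\rangle\\&\le2\delta\Gamma+\delta^2\Gamma^2+\rho^2\Gamma^2+\frac{2\delta}\rho\\&=\frac{\varepsilon^3}8+\frac{\varepsilon^6}{256}+\frac{\varepsilon^2}4+\frac{\varepsilon^2}4\le\varepsilon^2 .\end{aligned}$$

**Cost.** There are $O(\log\frac1{\eta\varepsilon})$ phases, each with $O(n/(\lambda\eta^4))$ rounds. In one round, a worker answers at most $\max\{q,2pm\}$ queries. This is $O(\eta^{-3}\ell)$, because $\lambda>1$ and $m\le\lambda+C\eta^{-3}\ell$. ∎

### B.3 Proof of Lemma 1

Part (a) is an estimate of the kind proved by Haagerup and Thorbjørnsen [11] for Gaussian matrices with operator coefficients. We prove the version we need directly, by splitting multiplication by a Gaussian into creation and annihilation operators. See [4] for a systematic use of this method in matrix concentration.

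**Part (a): normalization.** Assume $V\ne\{0\}$. We work on $V$, and all slots in this part are honest. Let $M=\sum_aP_a\succeq sI$ and $A_a=P_a^{1/2}M^{-1/2}$. Then
$$\sum_aA_a^\top A_a=I,\qquad\|A_a\|^2\le1/s .$$
For a matrix $Y$ with columns $Y_1,\dots,Y_m\in V$, define the random linear map $XY=(A_aYc_a)_a$. It suffices to prove $X^\top X\succeq(\eta^2/512)I$, since applying this to $M^{1/2}\Pi Y$ gives (a).

**Part (a): polynomials of low degree.** Consider vector-valued polynomials $\phi$ in the Gaussian variables $c_{aj}$, with norm $\|\phi\|_2^2=\mathbb E\|\phi\|^2$. For an index $\alpha=(a,j)$, the derivative $\partial_\alpha$ has adjoint $\partial_\alpha^*=c_\alpha-\partial_\alpha$. Expanding in Hermite polynomials shows that
$$\sum_\alpha\|\partial_\alpha\phi\|_2^2\le k\|\phi\|_2^2\quad\text{if }\deg\phi\le k .\tag{7}$$
The commutation rule $\partial_\alpha\partial_{\alpha'}^*=\partial_{\alpha'}^*\partial_\alpha+\mathbf 1_{\alpha=\alpha'}$ gives
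$$\langle\partial_\alpha^*\phi_\alpha,\partial_{\alpha'}^*\phi_{\alpha'}\rangle=\mathbf 1_{\alpha=\alpha'}\|\phi_\alpha\|_2^2+\langle\partial_{\alpha'}\phi_\alpha,\partial_\alpha\phi_{\alpha'}\rangle .$$
Summing over any set of indices and applying the Cauchy–Schwarz inequality,
$$\bigg|\,\Big\|\sum_\alpha\partial_\alpha^*\phi_\alpha\Big\|_2^2-\sum_\alpha\|\phi_\alpha\|_2^2\,\bigg|\le\sum_{\alpha,\alpha'}\|\partial_{\alpha'}\phi_\alpha\|_2^2 .\tag{8}$$

Acting on polynomials, $X=X_++X_-$, where
$$(X_+Y)_a=\sum_j\partial_{aj}^*A_aY_j,\qquad(X_-Y)_a=\sum_j\partial_{aj}A_aY_j .$$
Let $Y$ have degree at most $k$. Applying (8) for each fixed $a$, and then (7), gives
$$\big|\,\|X_+Y\|_2^2-\|Y\|_2^2\,\big|\le\sum_{a,j,l}\|A_a\partial_{al}Y_j\|_2^2\le\frac ks\|Y\|_2^2 .$$
The adjoint of $X_-$ is given by $(X_-^*U)_j=\sum_a\partial_{aj}^*A_a^\top U_a$. Let $U$ have degree at most $k$. Applying (8) for each fixed $j$, and then (7), gives
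$$\|X_-^*U\|_2^2\le m\sum_a\|A_a^\top U_a\|_2^2+\sum_{a,a',j}\|A_a^\top\partial_{a'j}U_a\|_2^2\le\frac{m+k}s\|U\|_2^2 .$$
Take $U=X_-Y$ and use $\|U\|_2^2=\langle Y,X_-^*U\rangle$. This yields $\|X_-Y\|_2^2\le\frac{m+k}s\|Y\|_2^2$.

Now set $t=\lfloor\eta s/32\rfloor$ and $k=2t$. By (5), $k/s\le\eta/16$ and $(m+k)/s\le1-3\eta/16$. Moreover,
$$\sqrt{1-\tfrac\eta{16}}-\sqrt{1-\tfrac{3\eta}{16}}\ge\tfrac\eta{16},\qquad\sqrt{1+\tfrac\eta{16}}+\sqrt{1-\tfrac{3\eta}{16}}\le2 .$$
The triangle inequality therefore gives
$$\frac\eta{16}\|Y\|_2\le\|XY\|_2\le2\|Y\|_2\quad\text{if }\deg Y\le k .\tag{9}$$

**Part (a): the tail bound.** Let $W=I-X^\top X/4$ and $\xi=\eta^2/1024$. Let $Q$ be the orthogonal projector onto polynomials of degree at most $k$. By (9), the symmetric operator $QWQ$ has spectrum in $[0,1-\xi]$.

Multiplication by $W$ raises the degree by at most two. Hence $W^tY=(QWQ)^tY$ for every constant $Y$. Summing over an orthonormal basis of constants gives
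$$\mathbb E\operatorname{tr}W^{2t}\le dm(1-\xi)^{2t} .$$
By Markov's inequality,
$$\Pr\big(\|W\|>1-\xi/2\big)\le dm\Big(\frac{1-\xi}{1-\xi/2}\Big)^{2t}\le dm\,e^{-\xi t}\le dm\,e^{-C\ell/2^{16}} .$$
Outside this event, $X^\top X\succeq2\xi I=(\eta^2/512)I$, as required.

**Part (b).** A standard Gaussian $n_1\times n_2$ matrix has norm above $\sqrt{n_1}+\sqrt{n_2}+\tau$ with probability at most $e^{-\tau^2/2}$ [8]. Since $m\le s\le nq$, part (b) fails with probability at most $e^{-s/2}$.

**Part (c).** The orthogonal complement of the Byzantine code vectors is a uniformly random subspace of dimension $m'=m-fq\ge\eta s/2\ge\eta m/2$. Let $w$ be the projection of $e_1$ onto it. Then $\|w\|^2$ is distributed as $\sum_{j\le m'}g_j^2\big/\sum_{j\le m}g_j^2$, for independent standard Gaussians $g_j$.

By the usual chi-square bounds, the numerator is at least $m'/2$ and the denominator is at most $2m$, except with probability $2e^{-m'/16}$. In that case $\|w\|^2\ge\eta/8$, and $z_*=w/\|w\|^2$ satisfies (c).

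**Part (d).** If $p=1$, the claims hold deterministically. Otherwise $p\lambda=C\ell/\eta^2$, and we use two Chernoff bounds, valid for $0<\tau\le1$.

- Consider a sum of independent positive semidefinite matrices of size at most $d$ and norm at most $1$. If its mean is at least $\Lambda I$, then the sum is at least $(1-\tau)\Lambda I$ except with probability $de^{-\tau^2\Lambda/2}$ [16].
- A binomial variable with mean at most $\Lambda$ exceeds its mean by more than $\tau\Lambda$ with probability at most $e^{-\tau^2\Lambda/3}$.

For the honest sum on $V$ and for the number of Byzantine members, take $\Lambda=p\lambda$ and $\tau=\eta/4$. For committee sizes and worker loads, take $\tau=1$, with $\Lambda=pn$ and $\Lambda=pm$ respectively. Both values are at least $p\lambda/2$. So (d) fails with probability at most $(m(d+2)+n)e^{-C\ell/32}$.

**Union bound.** We have $\ell\ge1$, $\max\{n,d,1/\beta\}\le e^\ell$ and $m\le2Ce^{4\ell}$. The four failure probabilities therefore sum to $O(C)\,e^{5\ell-C\ell/2^{16}}$. This is at most $\beta$ for a sufficiently large absolute constant $C$. ∎

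### B.4 Proof of Lemma 2

Consider one step from $y$ to $y^+$, and put $r=\|\Pi y\|$. Honest replies have norm at most $r$. Any $f'+1$ replies include an honest one, so $\nu\le r$. If $r=0$, then $y^+=y$. Assume from now on that $r>0$.

Clipping multiplies honest reply $i$ by a factor $\omega_i\in[\nu/r,1]$, and at most $f'$ of these factors are below $1$. Hence $M=\sum_{i\in S\cap\mathcal H}\omega_iP_i$ satisfies
$$\big(\lambda'-f'(1-\nu/r)\big)\Pi\preceq M\preceq N\Pi .$$
The clipped Byzantine replies sum to a vector $g$ with $\|g\|\le f'\nu$, and $y^+=y-(My+g)/N$. Therefore
$$\|\Pi y^+\|\le\Big(1-\frac{\lambda'-f'+f'\nu/r}N\Big)r+\frac{f'\nu}N=\Big(1-\frac{\lambda'-f'}N\Big)r .$$
This proves the first claim. Also, $\|\Pi^\perp(y^+-y)\|\le\|g\|/N\le f'r/N$. Summing the resulting geometric series proves the second. ∎

## C Proofs for Section 5.2

### C.1 Proof of Corollary 1

By Proposition 1, Theorem 2 applies with $\lambda=h/(1+B^2)$. Note that $n/\lambda\le2(1+B^2)$.

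**Part 1.** Since $G=0$, every honest gradient vanishes at $\theta_*$. The minimizers of $\mathcal L_i$ therefore form the affine space $\theta_*+V_i^\perp$. Given $\theta$, worker $i$ can compute $P_i(\theta-\theta_*)$ as $\theta$ minus its projection onto that space.

The server can thus run filter steps on $y=\theta-\theta_*$ without knowing $\theta_*$. Start at $\theta=0$, and take $S=[n]$, $f'=f$ and $N=n$. By Lemma 2, after $\lceil\frac n{\eta\lambda}\log\frac2\varepsilon\rceil$ steps the iterate $x$ satisfies
$$\|\Pi x-\theta_*\|\le\frac\varepsilon2\|\theta_*\|,\qquad\|\Pi^\perp x\|\le\frac1\eta\|\theta_*\| .$$
In particular, $\|x\|\le3\|\theta_*\|/\eta$. Applying Algorithm 1 to $x$ with accuracy $\eta\varepsilon/6$ gives the claim.

**Part 2.** Theorem 2 gives $\|\hat\theta-\Pi\theta_T\|\le\varepsilon\|\theta_T\|$. Since $\mathcal L_{\mathcal H}(\Pi\theta_T)=\mathcal L_{\mathcal H}(\theta_T)$, strong convexity on $V$ and (3) give $\|\Pi\theta_T-\theta_*\|^2\le2\mathcal E_T/\mu$. Both claims follow. ∎

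### C.2 Gradient-only workers

Let $H_i$ be the Hessians of the honest least-squares losses, and let $H$ be their mean. Evaluating Assumption 1 at $ty$ and letting $t\to\infty$ gives $\sum_i\|H_iy\|^2\le h(1+B^2)\|Hy\|^2$.

Set $\zeta=\eta/6$, and let $Q_i$ project onto the eigenspaces of $H_i$ with eigenvalue above $\zeta\mu$. For a unit vector $v\in V$, take $y\in V$ with $Hy=v$, so that $\|y\|\le1/\mu$. Then
$$h=\sum_i\langle H_iy,v\rangle\le\sum_i\|H_iy\|\,\|Q_iv\|+h\zeta .$$
The Cauchy–Schwarz inequality gives $\sum_iQ_i\succeq(1-\zeta)^2\lambda\Pi$.

Let $\tau=\lceil\frac{L_{\max}}{\zeta\mu}\log\frac1\zeta\rceil$ and $P_i'=I-(I-H_i/L_{\max})^\tau$. Then $(1-\zeta)Q_i\preceq P_i'\preceq\Pi$. Since $(1-\zeta)^3\ge1-\eta/2$, the matrices $P_i'$ have coverage $(1-\eta/2)\lambda$, which leaves a margin of at least $\eta/2$.

A product $P_i'y$ takes $\tau$ evaluations of $H_iw=\nabla\mathcal L_i(w)-\nabla\mathcal L_i(0)$. When $G=0$, the vector $P_i'(\theta-\theta_*)$ is $\theta$ minus the result of $\tau$ local gradient steps of size $1/L_{\max}$ from $\theta$. Theorem 2 and Corollary 1 therefore hold with $P_i'$ in place of $P_i$, up to absolute constants. ∎
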